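# The optimal convergence rate of high-dimensional distributed SGD with Gaussian 1-bit compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We consider $K$ stateless workers and a parameter server that minimize a smooth non-convex function in $T$ rounds. Stochastic gradients are bounded and $s$-sparse, and each is reported through its norm and the signs of $M$ Gaussian measurements. For $s\ge2$ and dimension at least a fixed polynomial in $sMKT$, we determine the minimax expected squared gradient norm up to logarithmic factors. Compression adds to the usual rate of SGD a term of order $(\lambda/KT)^{1/3}$, where $\lambda=\min\{s/M,(s/M)^4\}$. Thus, with the usual budget of $s$ times a polylogarithm measurements, reaching gradient norm $\delta$ takes about $\delta^{-6}$ gradients instead of $\delta^{-4}$. The lower bound holds for every randomized server algorithm, whether the Gaussian matrices are fixed, shared or redrawn. With independently redrawn matrices, a polynomial-time method attains it.*

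## 1 Introduction

Sending gradients is a major cost of data-parallel training. Mitra and Khisti [16] proposed to reduce it by quantized compressive sensing (QCS). A round of their scheme has three steps:

- The server sends the model to the workers.
- Each worker multiplies its sparse stochastic gradient by a random matrix and returns one bit per measurement.
- The server reconstructs the gradients and moves along their average.

They bound the expected squared gradient norm by $O(T^{-1/2})$, as for uncompressed SGD. Their proof assumes that the reconstruction error is bounded and that its mean is at most a fixed fraction of the true gradient. Later analyses of federated learning with QCS also give upper bounds through the reconstruction error [9, 17]. This leaves open what rate the messages actually permit.

Known lower bounds do not answer this question. Those for 1-bit sensing concern a single signal [5, 13]. The $\delta^{-2}$ and $\delta^{-4}$ bounds for finding stationary points [2, 4] concern uncompressed gradients. Huang et al. [12] let an adversary choose the compressor. The bounds for bit-constrained optimization in [1, 14] treat convex objectives. To our knowledge, no matching bounds were known for non-convex optimization with QCS.

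Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap and $G$ the bound on the stochastic gradients. Put

$$
\mathcal R=\underbrace{\frac{L\Delta}{T}}_{R_1}+\underbrace{\Big(\frac{L\Delta G^2}{KT}\Big)^{1/2}}_{R_2}+\underbrace{\Big(\frac{\lambda L\Delta G^4}{KT}\Big)^{1/3}}_{R_3},
\qquad \lambda=\min\Big\{\frac sM,\Big(\frac sM\Big)^4\Big\}. \tag{1}
$$

We make two contributions. (1) With independent Gaussian matrices, a polynomial-time server attains error $\min\{L\Delta,G^2,\mathcal R\}$ up to logarithms. (2) For $s\ge2$ and polynomially large dimension, no server does better, up to logarithms, however the Gaussian matrices are reused. The second statement is the main result.

## 2 Motivation

We first explain the exponent informally. With $M\ge s$ signs, a sparse unit vector is determined to accuracy about $\varepsilon=s/M$. Suppose that each stochastic gradient carries about $s$ useful entries just below this resolution, placed at random among $sr$ coordinates. Their mean has norm $\delta\approx\varepsilon G/\sqrt r$. Learning its direction takes about $r$ uncompressed gradients, but about $r^2$ compressed ones, because the server cannot tell which coordinates were used. Small entries cause a related difficulty in estimating sums of sparse Gaussian means [6].

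To obtain (1), we must make the server pay this price $L\Delta/\delta^2$ times in succession. The standard tool is a *zero-chain* [2, 4], a function that reveals its directions one at a time. Three obstacles arise here.

First, sparsity forces $\|\nabla f\|_1\le\sqrt s\,G$ everywhere, however long the chain is. We therefore arrange the chain on a binary tree. Second, the dense rotations and radial penalties that usually neutralize distant queries violate this constraint. We replace them by periodic random functions. Third, a server may learn a direction by observing how the gradient distribution responds to its queries. We control this by a coordinatewise information bound.

## 3 Background

Throughout, $C$ and $c$ are positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{sign}(0)=1$.

### 3.1 Quantized compressive sensing

In 1-bit compressive sensing [3], an $s$-sparse unit vector $x\in\mathbb R^d$ is recovered from $\operatorname{sign}(\Phi x)$. We use the following consequence of [15, Theorem 3.1].

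**Fact 1.** *Let $\epsilon,\rho\in(0,1)$, and let $\Phi$ be standard Gaussian with at least $C\epsilon^{-1}(s\log(ed/\epsilon)+\log(1/\rho))$ rows. With probability at least $1-\rho$, normalized binary iterative hard thresholding (BIHT) returns, in polynomial time, an $s$-sparse unit vector within distance $\epsilon$ of $x$.*

For a standard Gaussian vector $a$ and a unit vector $x$, we also have

$$\mathbb E[\operatorname{sign}\langle a,x\rangle\,a]=\sqrt{2/\pi}\,x. \tag{2}$$

### 3.2 Probabilistic tools

Let $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The Hellinger distance $\mathsf H$ is a metric and does not increase under processing. It satisfies $\mathsf H^2\le\mathrm{TV}\le\sqrt2\,\mathsf H$ and $\mathsf H^2\le\chi^2$ [19]. Two normal laws with variance $\nu^2$ and means at distance $a$ have $\mathsf H^2\le a^2/(8\nu^2)$.

Suppose that the conditional laws of the $i$-th observation in two sequential experiments have $\mathsf H^2\le h_i$ for every history. Integrating out the observations from last to first shows that the joint laws satisfy

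$$\mathsf H^2\le\sum_i h_i. \tag{3}$$

Finally, a standard Gaussian $p\times p'$ matrix $B$ satisfies [7]

$$\Pr\Big(\sup_{\|v\|=1}\big|\|B^{\top}v\|-\sqrt{p'}\big|>\sqrt p+t\Big)\le2e^{-t^2/2}. \tag{4}$$

## 4 Proposed approach

### 4.1 Problem formulation

In round $t\le T$, the server sends a point $w_t^{(k)}\in\mathbb R^d$ to each worker $k\le K$. The worker draws a stochastic gradient $g$, with fresh randomness, from a law that depends only on this point. It returns

$$\big(\operatorname{sign}(\Phi_t^{(k)}g),\ \|g\|\big). \tag{5}$$

Each $\Phi_t^{(k)}$ is a standard Gaussian $M\times d$ matrix. The joint law of the matrices is arbitrary but does not depend on the objective. This includes one fixed matrix per worker, as in [16], and a single shared matrix. We call the matrices *fresh* if they are independent.

A *server algorithm* is any measurable randomized rule that chooses the query points and, after round $T$, an output $\hat w$. It knows all problem parameters and may see all matrices in advance. Its queries and its computation are unrestricted.

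### 4.2 Proposed distributed learning approach

Suppose that $B\le KT$ messages have been collected at one point. They come from $s$-sparse gradients $g_i=\|g_i\|x_i$ of norm at most $G$. Zero gradients contribute zero below. For large constants $C_1,C_2$, put

$$\ell_1=\log(3dMKT),\qquad \epsilon=\min\{1,C_1s\ell_1/M\},\qquad \gamma=C_2G\ell_1\sqrt{\epsilon/(BM)}.$$

If $\epsilon<1$, the server runs BIHT on the first $\lfloor M/2\rfloor$ rows of message $i$. This gives $\hat x_i$ and $\hat g_i=\|g_i\|\hat x_i$. From the remaining $M'$ rows $a$ it forms

$$\rho_i=\sqrt{\frac\pi2}\,\frac{\|g_i\|}{M'}\sum_a\big(\operatorname{sign}\langle a,x_i\rangle-\operatorname{sign}\langle a,\hat x_i\rangle\big)a .$$

If $\epsilon=1$, it sets $\hat g_i=0$, uses all $M'=M$ rows, and omits the second sign. The aggregated gradient is

$$\tilde g=\Pi_G\Big[\frac1B\sum_i\hat g_i+\operatorname{soft}_\gamma\Big(\frac1B\sum_i\rho_i\Big)\Big]. \tag{6}$$

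Here $\operatorname{soft}_\gamma$ is coordinatewise soft thresholding [8], and $\Pi_G$ projects onto the ball of radius $G$. The vector $\rho_i$ is the usual BIHT correction, but it is averaged before it is thresholded.

If $\mathcal R>\min\{L\Delta,G^2\}$, the server outputs $0$. Otherwise it starts at $0$ and makes $S=\lfloor L\Delta/\mathcal R\rfloor$ updates $w\leftarrow w-\tilde g/L$, each from $B=K\lfloor T/S\rfloor$ messages. It outputs one of the $S$ queried points uniformly at random.

**Note:** One bit suffices for the norm. A worker can replace $g$ by $Gg/\|g\|$ with probability $\|g\|/G$, and by $0$ otherwise. This preserves the assumptions below.

### 4.3 Convergence analysis

**Assumption 1.** *$f(0)-\inf f\le\Delta$.*

**Assumption 2.** *$\nabla f$ is $L$-Lipschitz.*

**Assumption 3.** *At every $w$, the stochastic gradient has mean $\nabla f(w)$. Almost surely, it has norm at most $G$ and at most $s\le d$ non-zero entries.*

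**Theorem 1.** *Under Assumptions 1–3 and with fresh matrices, the method of Section 4.2 satisfies*

$$\mathbb E\|\nabla f(\hat w)\|^2\le C\ell_1^{5/2}\min\{L\Delta,G^2,\mathcal R\}.$$

**Proof.** We first bound the error of (6). By Fact 1, with probability at least $1-1/B$, we have $\|g_i-\hat g_i\|\le\epsilon\|g_i\|$ for all $i$. Condition on gradients and first-stage estimates for which this holds. The vector $v=\frac1B\sum_i(g_i-\hat g_i)$ satisfies $\|v\|_1\le\sqrt{2s}\,\epsilon G$. By (2), it is the mean of $\bar\rho=\frac1B\sum_i\rho_i$.

Suppose that $\epsilon<1$, and let $P$ project onto a plane containing $x_i$ and $\hat x_i$. The two signs in $\rho_i$ disagree with probability at most $\epsilon$. This event depends only on the direction of $Pa$. It is therefore independent of the sub-Gaussian variable $\|Pa\|+|(a-Pa)_j|$, which bounds $|a_j|$.

Hence $\bar\rho_j$ is an average of $BM'$ independent variables whose $p$-th absolute moments are at most $\epsilon\,p!\,(CG)^p$. This also holds when $\epsilon=1$. Since $\epsilon M\ge1$, Bernstein's inequality and a union bound give $\|\bar\rho-v\|_\infty\le\gamma$ with probability at least $1-1/B$.

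On this event, $|\operatorname{soft}_\gamma(\bar\rho)_j-v_j|\le\min\{|v_j|,2\gamma\}$. Therefore

$$\|\operatorname{soft}_\gamma(\bar\rho)-v\|^2\le2\gamma\|v\|_1\le CG^2\ell_1\sqrt{\frac{s\epsilon^3}{BM}}\le CG^2\ell_1^{5/2}\sqrt{\frac\lambda B}.$$

The average of the $g_i$ has variance at most $G^2/B$. The projection cannot increase the error, and it limits the error to $2G$ on the failure events. Thus

$$\mathbb E\|\tilde g-\nabla f(w)\|^2\le CG^2\Big(\frac1B+\ell_1^{5/2}\sqrt{\frac\lambda B}\Big). \tag{7}$$

If the server outputs $0$ without making updates, the theorem follows from $\|\nabla f(0)\|^2\le\min\{2L\Delta,G^2\}$. Otherwise $1\le S\le T$ and $B\ge KT/(2S)$. By smoothness,

$$f(w-\tilde g/L)\le f(w)-\frac{\|\nabla f(w)\|^2}{2L}+\frac{\|\tilde g-\nabla f(w)\|^2}{2L}.$$

Summing over the updates and using (7),

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2L\Delta}S+\frac{CG^2S}{KT}+CG^2\ell_1^{5/2}\sqrt{\frac{\lambda S}{KT}}\le C\ell_1^{5/2}\mathcal R.\qquad\blacksquare$$

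## 5 Optimality of the convergence rate

**Theorem 2.** *Let $s\ge2$, $M,K,T\ge1$, $L,\Delta,G>0$ and $d\ge(3sMKT)^C$. For every joint law of the Gaussian matrices and every server algorithm, there is a problem satisfying Assumptions 1–3 for which*

$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac{c}{\log^C(3sMKT)}\min\{L\Delta,G^2,\mathcal R\}.$$

The construction has positive integer parameters $n=2^h-1$, $r$ and $b$, and a real parameter $\tau>0$. We write

$$D=br,\qquad \varepsilon=\tau\sqrt b,\qquad \ell=\log(3sMKTnr).$$

We require $\varepsilon\le1$, and $r\ge C_3\ell^2$ for a large constant $C_3$. We also require that $b=1$ or $2b+1\le s$. The notation $x\lesssim y$ means $x\le C\ell^Cy$.

Fix a smooth non-decreasing function $\sigma$ with $\sigma=0$ on $(-\infty,1]$, $\sigma=1$ on $[2,\infty)$ and $\sigma'\le2$.

### 5.1 A chain with a small $\ell_1$ gradient

Property (ii) below is the robust zero-chain property of [4]. The tree uses the dyadic decomposition of prefixes familiar from [10].

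**Lemma 1.** *Let $A=64h^3$. There is a smooth $F:\mathbb R^n\to[-nA,nA]$ with these properties.*

*(i) $\|\nabla F\|_1\le2h$ and $|v^\top\nabla^2F\,v'|\le Ch^3\|v\|_\infty\|v'\|_\infty$ everywhere.*

*(ii) On the set where $|z_i|<2$ for all $i\ge j$, $F$ depends only on $z_1,\dots,z_j$.*

*(iii) If $|z_n|<2$, then some $j$ has $\partial_jF(z)\ge1/(2h)$ and $|z_j|\le4nA$.*

**Proof.** Label the complete binary tree of height $h$ by $1,\dots,n$, so that each node comes after its left subtree and before its right subtree. Leaves have height $1$. Let $S_p$ be the odd function with

$$S_p'(x)=1-\sigma(|x|-2^{p-1}A+2).$$

Its slope is $1$ for $|x|\le2^{p-1}A-1$ and $0$ for $|x|\ge2^{p-1}A$. For a node $j$ of height $p$, with left and right children $j^-$ and $j^+$, define

$$P_j(\phi)=P_{j^+}(\phi)+S_p\big(P_{j^-}(\phi)-P_{j^+}(\phi)+\phi_j\big),\qquad\phi\in\mathbb R^n. \tag{8}$$

Missing children contribute $0$. Let $P$ be the function at the root. By induction, $P_j(0)=0$ and $|P_j|\le(2^p-1)A$.

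Let $\pi_j\in[0,1]$ be the slope of $S_p$ in (8). Then

$$\nabla P_j=\pi_j\nabla P_{j^-}+(1-\pi_j)\nabla P_{j^+}+\pi_je_j .$$

Consider a random descent from the root that turns left at $j$ with probability $\pi_j$. Then $\partial_jP$ is the probability that it visits $j$ and turns left there. In particular, $\nabla P\ge0$ and $\|\nabla P_j\|_1\le p$. The second derivative of $P_j$ is the same convex combination of those of its children, plus a term bounded by $2(2p)^2\|v\|_\infty\|v'\|_\infty$. So $|v^\top\nabla^2P\,v'|\le8h^3\|v\|_\infty\|v'\|_\infty$.

Put $\Gamma=16h^2$, so that $A=4\Gamma h$. Let $\kappa$ be odd with $\kappa'(x)=1-\sigma(|x|/2)$. Thus $\kappa(x)=x$ on $[-2,2]$, and $|\kappa|\le4$. Set $\tilde z_j=z_j-\kappa(z_j)$ and

$$\chi_1=1,\qquad\chi_j=\sigma\Big(\frac1\Gamma\log\sum_{i\ge j-1}2\cosh\tilde z_i\Big)\quad(j\ge2).$$

Define $\phi_j=\tilde z_j+\chi_j\kappa(z_j)$ and $F(z)=P(\phi(z))$. Since $\|\nabla\chi_j\|_1\le2/\Gamma$,

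$$\partial_jF=\big(1-(1-\chi_j)\kappa'(z_j)\big)\partial_jP+\mathrm{err}_j,\qquad\|\mathrm{err}\|_1\le\frac{8h}\Gamma=\frac1{2h}. \tag{9}$$

The first two derivatives of each $\phi_j$ are bounded by constants on directions of unit $\ell_\infty$ norm. Together with (9), this proves (i).

On the set in (ii), $\tilde z_i=0$ for $i\ge j$. As $\log(2n)\le\Gamma$, we get $\chi_i=\phi_i=0$ for $i>j$. The other $\phi_i$ depend only on $z_1,\dots,z_j$. This proves (ii).

For (iii), let $J<n$ be the last index with $|\tilde z_J|\ge2\Gamma$, or $0$ if there is none. Then $\chi_j=1$ for $j\le J+1$, and $|\phi_j|\le3\Gamma$ for $j>J$. At a node $j>J$ of height $p$, the argument of $S_p$ has absolute value at most

$$(2^{p-1}-1)A+3\Gamma(p-1)+3\Gamma\le2^{p-1}A-1.$$

Hence $\pi_j=1$ for all $j>J$.

The path from the root to $J+1$ turns left at its nodes larger than $J+1$, and so does the random descent. The descent also turns left if it reaches $J+1$. It must therefore turn left at some node $j\le J+1$ of this path. The path has at most $h$ nodes, so one such node has $\partial_jP\ge1/h$. By (9), $\partial_jF\ge1/(2h)$. Finally, $\pi_j>0$ forces $|\phi_j|\le3\cdot2^{p-1}A\le3nA$, so $|z_j|\le4nA$. ∎

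### 5.2 Hiding a coordinate of the chain

We now replace each $z_j$ by a periodic random function $Z$ of a block $(x,y)$. At any fixed point, $Z$ is small with high probability. Yet it has no critical point in the range needed by Lemma 1(iii).

The *key* is a uniform vector $\theta\in[0,2\pi)^D$. For $x\in\mathbb R^D$, put

$$\psi(x)=\frac1D\sum_a\sin(\sqrt Dx_a-\theta_a),\qquad\omega(x)=-\frac1D\sum_a\cos\big(2(\sqrt Dx_a-\theta_a)\big).$$

Then $\|\nabla\psi\|^2=(1-\omega)/2$, $\|\nabla\psi\|_\infty\le1/\sqrt D$ and $\|\nabla\omega\|_\infty\le2/\sqrt D$. Both Hessians have norm at most $4$.

Let $\eta=2^{-8}$, and let $m$ be the least odd integer above a large constant times $\ell$. Let $q$ be the least integer with $8^q\ge15nA$. On $\mathbb R^m$ define $\operatorname{med}_\eta(v)=\mathbb E\operatorname{median}(v+U)$, where the coordinates of $U$ are independent with a fixed smooth density supported in $[-\eta/2,\eta/2]$.

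Let $y=(y_0,\dots,y_q)$ with $y_i\in\mathbb R^m$. Given independent uniform *phases* $\vartheta_{i,a}$, define the *dials*

$$\zeta_i=\operatorname{med}_\eta\Big(\big(\sin(8^{-i}y_{i,a}-\vartheta_{i,a})\big)_{a\le m}\Big).$$

Finally, with $p_0=\omega(x)$ and $p_i=|\zeta_{i-1}|$ for $i\ge1$, put

$$E(p,\zeta)=\zeta\Big[1-\big(1-\sigma(4p)\big)\big(1-\sigma(|\zeta|/\eta)\big)\Big],\qquad Z=\psi+\sum_{i=0}^q8^iE(p_i,\zeta_i).$$

We call $(x,y)$ *locked* if $\omega(x)<1/4$ and $|\zeta_i|<\eta$ for all $i$.

**Lemma 2.** *The function $Z$ is smooth and has these properties.*

*(i) $\|\nabla_xZ\|_\infty\le2/\sqrt D$, $\|\nabla_yZ\|_1\le C\ell$ and $\|\nabla^2Z\|\lesssim1$.*

*(ii) If $|Z|\le4nA$, then $\|\nabla Z\|\ge1/(4\sqrt m)$.*

*(iii) Near a locked point, $Z=\psi\in[-1,1]$.*

*(iv) At a fixed point, $\Pr(\omega\ge1/4)\le e^{-D/32}$ and $\Pr(|\zeta_i|\ge\eta)\le2e^{-cm}$.*

**Proof.** The function $\operatorname{med}_\eta$ is within $\eta/2$ of the median. Its second partial derivatives are bounded by a constant, as one sees by putting one derivative on the density of $U$. Its gradient is the law of the index attaining the perturbed median. This is a probability vector supported on indices with $|v_a-\operatorname{med}_\eta(v)|\le3\eta/2$.

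It follows that $\|\nabla\zeta_i\|_1\le8^{-i}$ and $\|\nabla^2\zeta_i\|\le Cm\,64^{-i}$. If $|\zeta_i|\le1/2$, every contributing sine is at most $0.6$ in absolute value, so

$$\|\nabla\zeta_i\|_1\ge8^{-i}/2. \tag{10}$$

The function $E$ has bounded first and second derivatives, with $|\partial_pE|\le16\eta=1/16$ and $|E|\le|\zeta|$. It equals $\zeta$ if $p\ge1/2$ or $|\zeta|\ge2\eta$. It vanishes if $p\le1/4$ and $|\zeta|\le\eta$. These facts give (i) and (iii).

For (ii), note that $|\zeta_i|\le7/6$. If $|\zeta_q|>1/2$, then $|Z|\ge8^q/2-8^q/6-1>4nA$. Hence $|\zeta_q|\le1/2$.

If $\omega\le1/2$, then $\|\nabla_xZ\|\ge1/2-2/16>1/4$. Otherwise, let $i$ be the first index with $|\zeta_i|\le1/2$. Then $p_i>1/2$, and so

$$\partial Z/\partial\zeta_i\ge8^i-8^{i+1}/16=8^i/2.$$

By (10), $\|\nabla_{y_i}Z\|_1\ge1/4$. This proves (ii).

Both bounds in (iv) follow from Hoeffding's inequality. For the second, $|\zeta_i|\ge\eta$ requires that half of the $m$ independent sines be at least $\eta/2$, or that half be at most $-\eta/2$. ∎

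### 5.3 The objective and its stochastic gradients

A point $w$ consists of $n$ blocks $w_j$, and $b+1$ auxiliary coordinates on which the objective does not depend. The blocks have independent keys and phases. Put $z(w)=(Z_j(w_j))_{j\le n}$ and

$$\Psi(w)=\mathbb E\,F(z(w)+\nu\xi),\qquad\xi\sim N(0,I_n),\qquad\nu=c\ell^{-5}.$$

Lemmas 1(i) and 2(i) give $|\Psi|\le nA$ and $\|\nabla^2\Psi\|\le L_0$ for some $L_0\lesssim1$. The Gaussian smoothing changes each partial derivative of $F$ by at most $Ch^3\nu\,\mathbb E\|\xi\|_\infty\le1/(4h)$. Lemmas 1(iii), 2(ii) and 2(iii) then give

$$\text{block }n\text{ is locked}\quad\Longrightarrow\quad\|\nabla\Psi(w)\|\ge\frac1{16h\sqrt m}. \tag{11}$$

Split the $D$ key coordinates of a block into $b$ groups of size $r$. Given $u\in[-1/2,1/2]^D$, draw $V\in\{0,\pm1\}^D$ as follows. Independently in each group, choose one coordinate $a$ uniformly and give it a random sign with mean $u_a$. Thus $\mathbb EV=u/r$.

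Independently, let $V_0$ be a uniform sign. Let $N\sim N(0,I_b)$ if $b>1$, and $N=0$ if $b=1$. Form

$$X=(V_0,\ \tau N,\ \tau V), \tag{12}$$

where the first two parts occupy the auxiliary coordinates. This vector is $s$-sparse, and its norm depends only on $\|N\|$. By symmetry, $X/\|X\|$ has mean $\rho\tau u/r$ on the key coordinates and mean zero elsewhere. Here $\rho=\mathbb E\|X\|^{-1}\in[1/\sqrt3,1]$.

Put $\alpha=\rho\varepsilon/(4\sqrt r)$. At $w$, the oracle proceeds as follows.

1. Draw $\xi$. Choose block $j$ with probability $|c_j|$, where $c_j=\partial_jF(z(w)+\nu\xi)/(2h)$. With the remaining probability, return $0$.
2. With probability $1/2$, return $\operatorname{sign}(c_j)X/\|X\|$, drawn in block $j$ with $u=\sqrt D\,\nabla_xZ_j/4$.
3. Otherwise, return a random signed coordinate vector or zero, with mean $\operatorname{sign}(c_j)\,\alpha\nabla_yZ_j$.

Step 3 is possible because $\alpha\|\nabla_yZ_j\|_1\le C\ell/\sqrt r\le1$. The output is $s$-sparse, has norm at most $1$, and has mean $\frac\alpha{4h}\nabla\Psi(w)$.

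Now set

$$\delta^2=\min\Big\{\frac{L\Delta}{2nAL_0},\frac{G^2\alpha^2}{16h^2}\Big\},\qquad f(w)=\frac{L_0\delta^2}L\,\Psi\Big(\frac{Lw}{L_0\delta}\Big).$$

Call the oracle at the rescaled point and multiply its output by $4h\delta/\alpha\le G$. Assumptions 1–3 then hold. By (11), whenever block $n$ of the rescaled point is locked,

$$\|\nabla f(w)\|^2\gtrsim\min\{L\Delta/n,\ G^2\varepsilon^2/r\}. \tag{13}$$

The scale factors do not depend on the keys or phases, so we work with $\Psi$ from now on.

### 5.4 The information in one message

Fix $\Phi$ and a block $j$. Let $Q_u$ be the law of $\operatorname{sign}(\Phi X)$. Let $h_{j,a}(\Phi)$ be the supremum of $\mathsf H^2(Q_u,Q_{u'})$ over $u,u'\in[-1/2,1/2]^D$ that differ only in coordinate $a$. Put

$$\iota(\Phi)=\max_j\frac1D\sum_ah_{j,a}(\Phi).$$

**Lemma 3.** *Always $\iota\le1/r$. Moreover, for all $s\ge2$ and $M\ge1$, there are admissible $b,\tau$ such that*

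$$\varepsilon\gtrsim\min\{1,s/M\},\qquad\mathbb E\,\iota(\Phi)+(\nu D)^{-2}\lesssim\frac{\min\{1,M/s\}}{r^2}.$$

**Proof.** Coordinate $a$ is chosen with probability $1/r$, which gives the first claim.

Let $\beta=\sqrt{C_4\ell}$ with $C_4$ large. Call a probability *negligible* if it is $O(1/(sr^2))$. Since $\iota\le1$, we may discard negligible events. In particular, we may assume that all entries in the auxiliary and key columns have absolute value at most $\beta$. Following (12), write

$$\Phi X=V_0\Phi_0+\tau\Phi_1N+\tau\Phi_2V.$$

*Case 1: $\lfloor(s-1)/2\rfloor<\beta^4$.* Here $s\lesssim1$. Take $b=1$ and $\tau=1/(\beta M)$. Every row with $|\Phi_{0,i}|>1/M$ returns $V_0\operatorname{sign}\Phi_{0,i}$. If there are $I$ other rows, at most $2^{I+1}$ messages can occur in a given block. Also $\mathbb E2^I\le(1+1/M)^M\le e$.

The vector $X$ takes $4r$ values, four for each $a$. Let $n_a(Y)\le4$ count the values that use $a$ and produce the message $Y$. Put $n(Y)=\sum_an_a(Y)$. Then

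$$Q_u(Y)\ge\frac{n(Y)}{8r},\qquad|Q_u(Y)-Q_{u'}(Y)|\le\frac{n_a(Y)}{4r}.$$

From $\mathsf H^2\le\chi^2$ we get $h_{j,a}\le\frac2r\sum_Yn_a(Y)/n(Y)$. Averaging over $a$ gives $\iota\le2^{I+2}/r^2$. This proves the lemma in Case 1.

*Case 2: $b=\lfloor(s-1)/2\rfloor\ge\beta^4$.* Choose $\tau$ so that $\varepsilon=\min\{1,b/M\}/(250\beta^4)$. Apply (4) with a union bound over blocks and row sets. Outside a negligible event, every row set $S$ and every unit $v\in\mathbb R^S$ satisfy

$$\|\Phi_{1,S}^\top v\|\ge\sqrt b-\beta\sqrt{|S|},\qquad\|\Phi_{2,S}\|\le\sqrt D+\beta\sqrt{|S|}. \tag{14}$$

The set $S_0=\{i:|\Phi_{0,i}|\le7\beta^2\varepsilon\}$ has expected size at most $b/(32\beta^2)$. By Chernoff's bound, $|S_0|\le b/(16\beta^2)$ except with the negligible probability $e^{-\beta^2/96}$.

Fix such a $\Phi$, and fix $u,u'$ differing only at $a$. Put $\mu=\tau\Phi_2u/r$ and $S_1=\{i:|\mu_i|>5\beta\varepsilon\}$. Since $\|\tau u/r\|\le\varepsilon/\sqrt r$, (14) gives

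$$5\beta\sqrt{|S_1|}\le\sqrt b+\beta\sqrt{|S_1|}.$$

Thus $S=S_0\cup S_1$ has size at most $\min\{M,b/(8\beta^2)\}$. By (14) again, $\Phi_{1,S}\Phi_{1,S}^\top\succeq(b/4)I$.

Under both $u$ and $u'$, the variable $\tau(\Phi_1N+\Phi_2V)_i$ has mean within $\beta\varepsilon$ of $\mu_i$. It is sub-Gaussian about its mean, with variance proxy $2\beta^2\varepsilon^2$. Except with the negligible probability $2Me^{-\beta^2/4}$, its absolute value is at most $7\beta^2\varepsilon$ for all $i\notin S$. These rows then return $V_0\operatorname{sign}\Phi_{0,i}$.

Up to negligible total variation, the message under $u$ and under $u'$ is therefore the same function of $V_0$ and $\Phi_{1,S}N+\Phi_{2,S}V$. The sign $V_0$ and the groups not containing $a$ are independent noise with the same law in both cases. By data processing we may remove them.

After whitening, what remains is a mixture of unit-covariance Gaussians with centers $\pm v_{a'}$, where $a'$ runs over the group of $a$. The centers satisfy

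$$\|v_{a'}\|^2\le\varrho:=4\beta^2|S|/b\le\min\{1/2,\ 4\beta^2M/b\}.$$

Let $\varphi_v$ be the density of $N(v,I)$. The two mixture densities differ by $\frac{u_a-u_a'}{2r}(\varphi_{v_a}-\varphi_{-v_a})$. By convexity of $x\mapsto1/x$, their $\chi^2$ divergence is at most

$$\frac1{4r^2}\max_{\|v\|^2\le\varrho}\int\frac{(\varphi_{v_a}-\varphi_{-v_a})^2}{\varphi_v}\le\frac{e^{4\varrho}-1}{r^2}\le\frac{C\varrho}{r^2}.$$

Here we used $\int(\varphi_{v'}-\varphi_v)^2/\varphi_v=e^{\|v-v'\|^2}-1$. The triangle inequality for $\mathsf H$ gives the required bound on $h_{j,a}$. Finally, $(\nu D)^{-2}\lesssim1/(sr^2)$. ∎

### 5.5 The keys must be learned in succession

The next proof changes one key coordinate at a time. This is Assouad's method [19], used for adaptive noisy queries by Shamir [18].

**Lemma 4.** *There is a constant $c_1>0$ with the following property. If*

$$n\ge T+2\qquad\text{or}\qquad KT\big(\mathbb E\,\iota+(\nu D)^{-2}\big)\le c_1n, \tag{15}$$

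*then block $n$ of any server's output is locked with probability at least $1/2$. The probability includes the random keys and phases.*

**Proof.** Treat the output as the common query of an extra round $T+1$, which reuses the matrices of round $T$.

*A staged run.* We define an auxiliary run with a counter $j$, initially $1$. After the queries of a round are chosen, test each for

$$\omega_j+\nu\xi'\ge1/8,$$

using a fresh standard normal $\xi'$ each time. If some query passes, increase the counter by one. Stop if it reaches $n+1$.

Then answer the queries using the updated counter $j$, with three changes to the oracle. Replace $Z_j$ by $\psi_j$. Set the arguments of $F$ beyond the $j$-th to zero. Return $0$ if a block beyond $j$ is selected.

A query chosen while the counter is $j$ has been computed without the phases of blocks $i\ge j$ and without the keys of blocks $i>j$. Let $\mathcal B$ be the event that one of the following occurs:

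- Such a query has a dial of absolute value at least $\eta$ in a block $i\ge j$.
- Such a query has $\omega_i\ge1/4$ for some $i>j$.
- Some coordinate of some $\nu\xi$, or some $\nu\xi'$, has absolute value at least $1/16$.

By Lemma 2(iv) and a union bound, $\Pr(\mathcal B)\le1/10$.

Outside $\mathcal B$, every block at or beyond the updated counter is locked in every query of the round. By Lemmas 1(ii) and 2(iii), the three changes then have no effect. We can therefore couple the true and staged runs so that, outside $\mathcal B$, they agree until the staged run stops. If it never stops, block $n$ of the output is locked.

The counter increases at most once per round. This settles the case $n\ge T+2$.

*The cost of a stage.* Condition on all matrices, and give round $t$ the weight

$$W_t=\sum_{k=1}^K\big(\iota(\Phi_t^{(k)})+(\nu D)^{-2}\big).$$

Stage $j$ is the period during which the counter equals $j$. Its *cost* is the total weight of the rounds that it meets. Each round meets at most two stages. Call a stage *cheap* if it ends with cost at most a small constant $c_0$.

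Condition also on the server's randomness, the keys and phases of earlier blocks, and the history at the start of stage $j$. The key $\theta$ of block $j$ is still uniform. Record the stage until it ends, or until the next round would bring its cost above $c_0$. The record contains the test values, the values $\psi_j+\nu\xi_j$ and the messages. Let $\hat x$ be the key coordinates in block $j$ of the first recorded query that passes the test, or $0$ if none does.

Changing $\theta_a$ changes $\omega_j$ and $\psi_j$ by at most $2/D$. The two noisy values for one query thus contribute at most $(\nu D)^{-2}$ to (3). Given these values, the message depends on $\theta$ only if step 2 of the oracle uses block $j$. In that case only $u_a$ changes, which contributes at most $h_{j,a}(\Phi_t^{(k)})$. The reported norm in step 2 is constant.

By (3), the records under any two keys differing only at $a$ have $\mathsf H^2\le H_a$, where $\frac1D\sum_aH_a\le c_0$.

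Write $\omega_j(\hat x)=\frac1D\sum_aY_a$ with $Y_a=-\cos(2(\sqrt D\hat x_a-\theta_a))$. The variable

$$Y_a\cdot\frac1D\sum_{a'\ne a}Y_{a'}$$

is a function of the key and the record, and is bounded by $1$ in absolute value. Its mean would be zero if the record were generated with an independent copy of $\theta_a$. Its actual mean is therefore at most $2\sqrt{2H_a}$. Averaging over $a$,

$$\mathbb E\,\omega_j(\hat x)^2\le\frac1D+3\sqrt{c_0}.$$

For small $c_0$ and large $C_3$, this gives $\Pr(\omega_j(\hat x)\ge1/16)\le1/20$.

*Counting stages.* Outside $\mathcal B$, a cheap stage has $\omega_j(\hat x)\ge1/16$. By Markov's inequality, the probability that $\mathcal B$ fails to occur and at least $n/2$ stages are cheap is at most $1/10$.

If all stages end and fewer than $n/2$ are cheap, then $\sum_tW_t\ge c_0n/4$. By (15), $\mathbb E\sum_tW_t\le2c_1n$. This uses only the marginal laws of the matrices. With $c_1=c_0/80$, that event also has probability at most $1/10$. The total failure probability is at most $3/10$. ∎

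### 5.6 Proof of Theorem 2

Put $\ell_0=\log(3sMKT)$ and $\Lambda=(C_*\ell_0)^{C_*}$. Given $n_0,r_0\in[1,3KT]$, let $n$ be the least number $2^h-1\ge n_0$, and let $r=\lceil\Lambda r_0\rceil$. Then $\ell\le CC_*^2\ell_0$. For a large constant $C_*$, the factor $\Lambda$ therefore exceeds each of the finitely many factors $C\ell^C$ needed to verify (15) and $r\ge C_3\ell^2$. The construction uses at most $(3sMKT)^C$ coordinates, and any others are left unused.

Whenever (15) holds, Lemma 4 and (13) show that some fixed choice of keys and phases gives

$$\mathbb E\|\nabla f(\hat w)\|^2\gtrsim\min\{L\Delta/n_0,\ G^2\varepsilon^2/r_0\}. \tag{16}$$

We apply this once for each term of (1).

*First term.* Take $b=\tau=1$, $n_0=T+2$ and $r_0=1$. Then (16) gives the bound $\min\{R_1,G^2\}$.

*Second term.* Take $b=\tau=1$ and $v=\min\{L\Delta,G^2,R_2\}$. Set

$$n_0=\min\{KT,L\Delta/v\},\qquad r_0=\min\{KT,G^2/v\}.$$

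Then $n_0r_0\ge KT$. Since $\iota\le1/r$ and $(\nu D)^{-2}\lesssim1/r$, condition (15) holds. Now (16) gives the bound $v$.

*Third term.* Put $\varepsilon_*=\min\{1,s/M\}$ and $v=\min\{L\Delta,G^2\varepsilon_*^2,R_3\}$. Set

$$n_0=\min\{KT,L\Delta/v\},\qquad r_0=\min\{KT,G^2\varepsilon_*^2/v\},$$

and take $b,\tau$ from Lemma 3. Since $\varepsilon_*^4/\lambda=\min\{1,M/s\}$, we have $n_0r_0^2\ge KT\min\{1,M/s\}$. So (15) holds, and (16) gives the bound $v$.

This $v$ equals $\min\{L\Delta,G^2,R_3\}$ unless $M>s$ and $R_3>G^2\varepsilon_*^2$. In that case,

$$R_3^3=\varepsilon_*^4G^2R_2^2<R_3^2R_2^2/G^2 .$$

Hence $\min\{G^2,R_3\}\le\sqrt{G^2R_3}<R_2$, and the second choice already gives the required bound.

Taking the best of the three choices proves the theorem. ∎

### 5.7 Comparison with uncompressed SGD

Suppose that $G^2KT\ge L\Delta$. Then the compression term $R_3$ is at most the statistical term $R_2$ exactly when

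$$M\ge s\Big(\frac{G^2KT}{L\Delta}\Big)^{1/8}.$$

The budget $M=s\operatorname{polylog}(d)$ suffices to recover each gradient accurately. But if $d$ is a sufficiently large fixed power of $T$, and $s\ge2$, $K$, $L$, $\Delta$ and $G$ are fixed, it gives the rate $T^{-1/3}$ up to logarithms. With this budget, no decoder can satisfy the two reconstruction hypotheses of [16] on our whole problem class with constants independent of $d$.

A different measurement matrix removes the loss. The following is a simple use of the superset technique of Flodin, Gandikota and Mazumdar [11].

**Proposition 1.** *There are a non-Gaussian random matrix with $O(s\log(ed/s))$ rows and a decoder of (5) such that $\mathbb E\hat g=g$ and $\mathbb E\|\hat g-g\|^2\le\pi\|g\|^2$ for every $s$-sparse $g$. With fresh copies of this matrix, error $C(R_1+R_2)$ is attainable under Assumptions 1–3.*

**Proof.** Draw $\lceil4s\log(d/s)\rceil$ independent sets, each containing every coordinate independently with probability $1/(2s)$. For each set, use two rows $a$ and $-a$, with $a$ Gaussian on the set and zero elsewhere. Almost surely, both signs equal $1$ exactly when the set misses the support of $g$.

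Delete all coordinates that lie in such sets. The remaining set $\hat S$ contains the support. Each set deletes a given zero coordinate with probability at least $1/(4s)$, so $\mathbb E|\hat S|\le2s$.

With $s$ further dense Gaussian rows $a$, let $\hat g$ be the restriction to $\hat S$ of

$$\sqrt{\frac\pi2}\,\frac{\|g\|}s\sum_a\operatorname{sign}\langle a,g\rangle\,a.$$

By (2), it is unbiased, with variance at most $\frac\pi{2s}\|g\|^2\,\mathbb E|\hat S|$. Averaging gives (7) with $\lambda=0$, and the rest of the proof of Theorem 1 applies. ∎

## 6 Conclusion

For stateless workers with bounded $s$-sparse gradients, $s\ge2$, and fresh Gaussian sign measurements, the high-dimensional minimax error is $\min\{L\Delta,G^2,\mathcal R\}$ up to logarithms. Reusing the matrices cannot improve it. Matching the statistical rate of SGD takes a number of Gaussian measurements that grows as the eighth root of the number of gradients. A matrix with sparse rows matches that rate with $O(s\log(ed/s))$ signs.

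The lower bound does not cover workers that keep state, as in error feedback. It also leaves open the optimal rate when the dimension is smaller than the polynomial in Theorem 2.
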